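\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}{Definition}
\newenvironment{proof}{\noindent{\textbf{Proof }}}{$\Box$\medskip}

\newcommand{\zin}{z^{\mathrm{in}}}
\newcommand{\zout}{z^{\mathrm{out}}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\taba}{\hspace*{0.25in}}
\newcommand{\tabb}{\hspace*{0.5in}}
\newcommand{\tabc}{\hspace*{0.75in}}

\title{Structure and Near-Linear Algorithm for the Quantile Path\\ of Fused Lasso and Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fused lasso with a non-quadratic loss often has a second parameter besides the fusion coefficient $\lambda$, such as a quantile level $\tau$ or a sparsity coefficient. For the quadratic loss, shifting or soft-thresholding takes care of the second parameter. For other losses it has a path of its own, and the known exact methods take quadratic time. The same holds for isotonic distributional regression, which is the quantile path of isotonic regression.

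We prove that this path has near-linear size. For $n$ variables and convex piecewise linear losses with $q\ge n$ breakpoints in total, it consists of $O(q\log n)$ pieces, and we compute it exactly in $O(q\log^2 n)$ time. Both bounds hold for arbitrary asymmetric edge weights on chains, on trees, and on graphs of bounded treewidth. The size bound is tight: even for $n$ unweighted observations, the worst-case number of quantile levels at which the fit changes is $\Theta(n\log n)$, for isotonic regression and for the fused lasso alike.

When $\tau$ and $\lambda$ vary together, we show that the solution surface of the quantile fused lasso has $\Theta(n^{5/3})$ pieces in the worst case. Any fitted value on this surface can nevertheless be found in polylogarithmic time after near-linear preprocessing.
\end{abstract}

\section{Introduction}
Let $G$ be a graph on the node set $V=\{1,\ldots,n\}$. Our subject is the \emph{tilted fused lasso}
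\begin{equation}\label{prob:TFL}
\begin{split}
(\text{TFL})\quad \min_{x}\ &\sum_{i\in V}\bigl(f_i(x_i)-\mu v_ix_i\bigr)+\sum_{i,j}d_{ij}(x_i-x_j)_+\\
\text{s.t.}\ & a_0\le x_i\le a_{q+1},\quad i\in V,
\end{split}
\end{equation}
for all real values of $\mu$. The weights $v_i$ are positive. The coefficients $d_{ij}\in[0,\infty]$ vanish unless $i$ and $j$ are adjacent, and $d_{ij}=\infty$ stands for the constraint $x_i\le x_j$. The losses $f_i$ are convex and piecewise linear, each given by its sorted breakpoints and its slopes. All their breakpoints together are $a_1\le\cdots\le a_q$, and these lie in $(a_0,a_{q+1})$. In asymptotic bounds we assume $q\ge n\ge2$. Running times count arithmetic operations and comparisons.

The largest optimal solution $x^*(\mu)$ is a nondecreasing step function of $\mu$, and we call its jump points \emph{$\mu$-breakpoints}. At a $\mu$-breakpoint some connected sets of variables move up. Such a set, together with the value of $\mu$ at which it moves, is a \emph{piece} of the path (Definition~\ref{def:piece}). Each variable can move $q+1$ times, so the evident bound on the number of $\mu$-breakpoints is $n(q+1)$. We prove the following.
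\begin{enumerate}
\item On a chain the path has at most $4(q\lceil\log_2(n+1)\rceil+n)$ pieces. On trees and on graphs of bounded treewidth it has $O(q\log n)$ pieces (Theorem~\ref{thm:upper}). In all these cases it can be computed in $O(q\log^2n)$ time (Theorem~\ref{thm:alg}).
\item The order $q\log n$ is attained on a chain, even if we count only distinct $\mu$-breakpoints (Proposition~\ref{prop:weighted}). The order $n\log n$ is attained by the ordinary quantile loss with $n$ unweighted observations (Theorem~\ref{thm:lower}).
\item If the fusion coefficient varies as well, the quantile fused lasso has $\Theta(n^{5/3})$ pieces in the worst case (Theorem~\ref{thm:surface}). For any convex piecewise linear losses on a chain, $O(q\log^3q)$ preprocessing gives access to every fitted value, at every pair of parameters, in $O(\log^3q)$ time (Theorem~\ref{thm:query}).
\end{enumerate}

\subsection{Applications of TFL}
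\paragraph{Quantile fused lasso.} Let $\rho_\tau(t)=\tau t+(-t)_+$ for $0<\tau<1$. Eilers and de Menezes \cite{EdM05} smooth array-CGH observations $y_1,\ldots,y_n$ by solving
\begin{equation}\label{prob:QFL}
(\text{QFL})\quad\min_x\ \sum_{i=1}^n\rho_\tau(y_i-x_i)+\lambda\sum_{i=1}^{n-1}|x_i-x_{i+1}|.
\end{equation}
Since $\rho_\tau(y-x)=(x-y)_+-\tau x+\tau y$, this is TFL on a chain with $f_i(x)=(x-y_i)_+$, $v_i=1$, $\mu=\tau$ and $q=n$. The box constraint is inactive. The path of TFL is the family of all fitted quantile curves.

\paragraph{Isotonic distributional regression.} Replacing the penalty by an order constraint gives
\begin{equation}\label{prob:ISO}
(\text{ISO})\quad\min_x\ \sum_{i=1}^n\rho_\tau(y_i-x_i)\quad\text{s.t.}\quad x_1\ge x_2\ge\cdots\ge x_n .
\end{equation}
The inverses of the functions $\tau\mapsto x_i^*(\tau)$ are the conditional distribution functions estimated by \emph{isotonic distributional regression} \cite{MD20,HZG21}. This estimator is usually stored as an $n\times n$ table. Our results show that the table is tiled by $O(n\log n)$ constant rectangles, which can be found in $O(n\log^2 n)$ time. Observation weights, tied covariates and tree orders are also instances of TFL.

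\paragraph{Sparse fused lasso.} Suppose that $a_0\le0\le a_{q+1}$, and replace the term $-\mu v_ix_i$ in (\ref{prob:TFL}) by $\lambda_1v_i|x_i|$ with $\lambda_1\ge0$. By Corollary~\ref{cor:path}, an optimal solution is
\begin{equation}\label{eqn:soft}
x_i=\operatorname{median}\{x_i^*(-\lambda_1),\ 0,\ x_i^*(\lambda_1)\}.
\end{equation}
Thus the path of TFL contains the whole sparsity path.

\subsection{Existing path algorithms}
For the quadratic loss on a chain, Friedman et al.\ \cite{FHHT07} show that fused variables stay fused as $\lambda$ grows, and that the sparsity coefficient acts by soft-thresholding. Hoefling \cite{HH10} uses both facts to solve the problem for all values of both coefficients in $O(n\log n)$ time. For convex piecewise linear losses, Hochbaum and Lu \cite{HL17} solve a single instance in $O(q\log n)$ time; see also \cite{KPR16}. Lu \cite{Lu20}, whose paper is our starting point, extends the fusing property to convex losses and follows the path over integer $\lambda$ in $\tilde O(nq)$ time. Nitayanont, Lu and Hochbaum \cite{NLH24} continue that work. Neither paper varies a second parameter, and soft-thresholding is not available for their losses.

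Quantile paths are classically traced by parametric linear programming \cite{KNP94}, whose cost depends on the number of breakpoints. For linear regression of fixed dimension, Portnoy \cite{Por91} bounds this number by $O(n\log n)$ in probability. Our bounds hold for every input, and the number of parameters equals $n$. Ghoshal and Chatterjee \cite{GC26} characterize the fitted values of QFL pointwise.

On a chain, the path of TFL can be obtained from $q+1$ least squares problems (Section~\ref{sect:thresholds}). Each takes linear time \cite{Joh13,KPR16}, for a total of $O(nq)$. Henzi, M\"osching and D\"umbgen \cite{HMD22} accelerate this method for isotonic distributional regression by reusing the previous fit, and they expect the complexity of their algorithm to remain quadratic. We know of no earlier near-linear bound on the size of the path or on the time to compute it, even for ISO.

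Several of our tools have precedents. For ISO, Lemma~\ref{lem:local} amounts to the fact that every edge of a convex hull is a bridge in the structure of Overmars and van Leeuwen \cite{OvL81}. Balanced decompositions were applied to parametric problems by Fern\'andez-Baca and Slutzki \cite{FS94}. Our lower bounds use the bit-reversal permutation, familiar from discrepancy theory \cite{Gab67} and from search trees \cite{Wil89}, and Jarn\'ik's convex lattice polygon \cite{Jar26}.

\subsection{Overview}
Section~\ref{sect:upper} shows that each piece is determined by the data in one set of a recursive decomposition, together with a bounded number of bits. This gives the upper bound. Section~\ref{sect:lower} proves the matching lower bounds. Section~\ref{sect:surface} lets $\lambda$ vary and combines the same locality with the fusing property. The algorithms are in Section~\ref{sect:alg}, and Section~\ref{sect:conclusion} lists what remains open.

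\section{Bounding the number of pieces}\label{sect:upper}

\subsection{Notation and preliminaries}\label{sect:thresholds}
For $S\subseteq V$ write $v(S)=\sum_{i\in S}v_i$ and $\delta(S)=\sum_{i\in S,\,j\notin S}d_{ij}$. For a vector $w$ of slopes, the \emph{cost} of $S$ is
\[
E_{w,\mu}(S)=\sum_{i\in S}(w_i-\mu v_i)+\delta(S).
\]
A \emph{level} is an index $k\in\{0,\ldots,q\}$. Let $w^k_i$ be the slope of $f_i$ once the first $k$ breakpoints of the sorted list have been passed, with ties ordered arbitrarily. Then $w^k$ arises from $w^{k-1}$ by increasing one coordinate. For QFL and ISO, $w^k$ is the indicator vector of the $k$ smallest observations.

We may take all $d_{ij}$ finite. Indeed, let $\mu_0=\max_{i,k}|w_i^k|/v_i$. If $|\mu|>\mu_0$, the only minimizer of the cost is $\emptyset$ or $V$. Otherwise a set that pays a coefficient larger than $2\mu_0v(V)$ has positive cost and is not a minimizer. So any such coefficient can replace $\infty$.

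The next lemma collects standard facts on parametric minimum cuts \cite{GGT89,Hoc01}. We abbreviate $\{i:z_i<\mu\}$ to $\{z<\mu\}$.

\begin{Lem}\label{lem:threshold}
For every $w$ there is a \emph{threshold vector} $z=z(w)\in\mathbb R^V$ with these properties.
\begin{enumerate}
\item[(a)] The smallest minimizer of $E_{w,\mu}$ is $\{z<\mu\}$, and the largest is $\{z\le\mu\}$.
\item[(b)] If $w'\le w$, then $z(w')\le z(w)$.
\item[(c)] $\min_SE_{w,\mu}(S)=-\sum_iv_i(\mu-z_i)_+$.
\item[(d)] The vector $z$ minimizes $\frac12\sum_iv_i(z_i-w_i/v_i)^2+\sum_{i,j}d_{ij}(z_j-z_i)_+$.
\end{enumerate}
\end{Lem}
\begin{proof}
Let $w'\le w$ and $\mu<\mu'$. Let $S$ minimize $E_{w,\mu}$ and let $S'$ minimize $E_{w',\mu'}$. Since $\delta$ is submodular,
\[
E_{w,\mu}(S\cap S')+E_{w',\mu'}(S\cup S')\le E_{w,\mu}(S)+E_{w',\mu'}(S')-(\mu'-\mu)\,v(S\setminus S').
\]
Hence $S\subseteq S'$. Taking $w'=w$, we see that each node $i$ has a finite $z_i$ such that $i$ lies in no minimizer for $\mu<z_i$ and in every minimizer for $\mu>z_i$. Continuity of the cost in $\mu$ gives (a). The same inclusion then gives (b).

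The minimum cost is zero for very negative $\mu$ and has derivative $-v(\{z<\mu\})$ away from the thresholds, which gives (c). For vectors in $[-M,M]^V$, the objective in (d) is a constant plus $\int_{-M}^ME_{w,\mu}(\{z<\mu\})\,d\mu$. The threshold vector minimizes the integrand at every $\mu$.
\end{proof}

Write $z^k=z(w^k)$. By part (b), $z^0\le z^1\le\cdots\le z^q$.

\begin{Cor}\label{cor:path}
The largest optimal solution of TFL is $x_i^*(\mu)=a_{\kappa}$, where $\kappa$ is the number of levels $k$ with $z_i^k\le\mu$. The $\mu$-breakpoints are exactly the numbers $z_i^k$ with $a_k<a_{k+1}$. Formula (\ref{eqn:soft}) solves the sparse problem.
\end{Cor}
\begin{proof}
Up to a constant, the objective of TFL equals
\[
\sum_{k=0}^q\int_{a_k}^{a_{k+1}}E_{w^k,\mu}(\{x>\alpha\})\,d\alpha .
\]
The stated vector has $\{x^*>\alpha\}=\{z^k\le\mu\}$ for $a_k\le\alpha<a_{k+1}$, and this is the largest minimizer of the integrand. The first two claims follow. The sparse objective has the same form, with $\mu=-\lambda_1$ for $\alpha>0$ and $\mu=\lambda_1$ for $\alpha<0$. The vector (\ref{eqn:soft}) has the level sets of $x^*(-\lambda_1)$ in the first range and those of $x^*(\lambda_1)$ in the second.
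\end{proof}

For ISO, this is the known correspondence between isotonic quantiles and isotonic least squares fits of indicators \cite{MD20}.

\begin{Def}\label{def:piece}
A \emph{block} of a vector $z$ is a connected component, in $G$, of a set $\{z=c\}$. The number $c$ is its \emph{value}. A \emph{piece} of the path is a pair $(B,c)$ such that $B$ is a block of value $c$ of some $z^k$.
\end{Def}
When $\mu$ reaches $c$, the variables in $B$ move together from at most $a_k$ to at least $a_{k+1}$. Every change in the solution is of this kind. In particular there are at least as many pieces as $\mu$-breakpoints.

\subsection{Local problems}\label{sect:local}
An \emph{elimination tree} of $G$ is a rooted tree on $V$ such that every edge of $G$ joins a node to one of its ancestors. We require that each node have at most two children. Let $C_u$ consist of $u$ and its descendants. Let $\partial_u$ be the set of nodes outside $C_u$ that have a neighbor in $C_u$; all of these are ancestors of $u$. The \emph{height} $h$ is the largest number of nodes on a root-to-leaf path, and the \emph{width} is $b=\max_u|\partial_u|$.

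For a chain we use a balanced binary search tree on $1,\ldots,n$. Each $C_u$ is then an interval, $h=\lceil\log_2(n+1)\rceil$, and $b\le2$.

A graph of treewidth $\omega$ has a rooted binary tree decomposition with $O(n)$ bags, depth $O(\log n)$ and width at most $3\omega+2$. For fixed $\omega$ it can be found in linear time \cite{Bod96,BH98}. Add to each bag its own isolated dummy node, with zero loss and unit weight; this does not affect the other variables. For each bag, arrange in a path the nodes for which it is the topmost bag, and hang this path below the path of the parent bag. The result is an elimination tree in which $\partial_u$ lies in the topmost bag of $u$. Thus $b=O(\omega)$ and $h=O(\omega\log n)$.

For $\sigma\subseteq\partial_u$, the \emph{local problem} $(u,\sigma)$ at level $k$ is to minimize
\[
E_{w^k,\mu}(\sigma\cup S)-E_{w^k,\mu}(\sigma)\qquad\text{over }S\subseteq C_u .
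\]
This expression is unchanged if $\sigma$ is replaced by any subset of $V\setminus C_u$ that meets $\partial_u$ in $\sigma$. It is the cost of $S$ in the graph induced on $C_u$, for the slopes
\begin{equation}\label{eqn:localslopes}
w_i^k+\sum_{j\in\partial_u\setminus\sigma}d_{ij}-\sum_{j\in\sigma}d_{ji}.
\end{equation}
So Lemma~\ref{lem:threshold} applies and yields a threshold vector $z^{u,\sigma,k}$ on $C_u$, nondecreasing in $k$.

\begin{Lem}\label{lem:local}
Let $B$ be a block of $z^k$ with value $c$, and let $u$ be a node of $B$ closest to the root. For some $\sigma\subseteq\partial_u$, the block of $z^{u,\sigma,k}$ that contains $u$ is $B$, and its value is $c$.
\end{Lem}
\begin{proof}
An edge that leaves $C_u$ ends at a proper ancestor of $u$, which is not in $B$. As $B$ is connected, $B\subseteq C_u$.

Put $E=E_{w^k,c}$, $S^-=\{z^k<c\}$ and $S^+=\{z^k\le c\}$. No edge joins $B$ to the rest of $S^+\setminus S^-$, so
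\[
E(S^+\setminus B)+E(S^-\cup B)=E(S^+)+E(S^-).
\]
Both sets on the right minimize $E$. Hence so does $S^+\setminus B$.

Take $\sigma=S^+\cap\partial_u$. A set $S\subseteq C_u$ solves the local problem at $\mu=c$ if and only if $S\cup(S^+\setminus C_u)$ minimizes $E$. Therefore the largest local minimizer is $S^+\cap C_u$, and the smallest lies between $S^-\cap C_u$ and $(S^+\setminus B)\cap C_u$. By Lemma~\ref{lem:threshold}(a),
\[
B\subseteq\{z^{u,\sigma,k}=c\}\subseteq\{z^k=c\}.
\]
Since $B$ is a component of the last set, it is a component of the middle one.
\end{proof}

Let $q_u$ be the number of breakpoints of the losses in $C_u$. They cut the levels into $q_u+1$ intervals on which the slopes in $C_u$ are constant. We call these intervals the \emph{epochs} of $u$. A \emph{record} is a triple $(u,\sigma,I)$, where $\sigma\subseteq\partial_u$ and $I$ is an epoch of $u$. Each breakpoint is counted in at most $h$ of the numbers $q_u$. So the number of records is
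\begin{equation}\label{eqn:records}
R\le2^b(qh+n).
\end{equation}

\begin{Thm}\label{thm:upper}
The path of TFL has at most $4(q\lceil\log_2(n+1)\rceil+n)$ pieces on a chain, and at most $2^{O(\omega)}q\log n$ pieces on a graph of treewidth $\omega\ge1$.
\end{Thm}
\begin{proof}
The vector $z^{u,\sigma,k}$ is the same for all $k$ in an epoch of $u$. A record therefore determines one block containing $u$ and one value. By Lemma~\ref{lem:local}, every piece arises in this way. Now apply (\ref{eqn:records}).
\end{proof}

\section{Tightness of the bound}\label{sect:lower}
Until Section~\ref{sect:pad} we work on a chain with the constraints $x_1\ge\cdots\ge x_n$ and no other penalty. The feasible sets $S$ are then the prefixes, and a prefix costs $\sum_{i\in S}(w_i^k-\mu v_i)$. All breakpoints will be distinct, so every threshold is a $\mu$-breakpoint.

\subsection{General losses}
Let $K\ge2$ be a power of two. For $0\le j<K$, let $\rev(j)$ be obtained by reversing the $\log_2K$ binary digits of $j$. For $0\le j,t\le K$ put
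\[
A_t(j)=\#\{j'<j:\rev(j')<t\},\qquad D_t(j)=A_t(j)-jt/K .
\]
For $0<t<K$, let $\pi(t)$ be the largest power of two that divides $t$. Then
\begin{equation}\label{eqn:pi}
\sum_{t=1}^{K-1}\pi(t)=\tfrac12K\log_2K .
\end{equation}

\begin{Lem}\label{lem:bitrev}
Let $0<t<K$. Let $\eta$ be a continuous function on $[0,\frac1{2K}]$ with $0<\eta\le\frac1{4K^2}$. As $\xi$ ranges over $[0,\frac1{2K}]$, at least $\pi(t)+1$ different indices $j\in\{0,\ldots,K\}$ occur as the unique minimizer of
\begin{equation}\label{eqn:parabola}
D_t(j)+\eta(\xi)j^2-\xi j .
\end{equation}
\end{Lem}
\begin{proof}
We first recall why $D_t(j)\ge0$ for all $0\le j,t\le K$ (cf.\ \cite{Gab67}). Use induction on $K$, the case $K=1$ being trivial, and let $A'$ be the counting function for $K/2$. If $t\le K/2$, only even $j'$ contribute, and $A_t(j)=A'_t(\lceil j/2\rceil)\ge jt/K$. If $t=(1+\gamma)K/2$ with $0<\gamma\le1$, then
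\[
A_t(j)=\lceil j/2\rceil+A'_{t-K/2}(\lfloor j/2\rfloor)\ge\lceil j/2\rceil+\gamma\lfloor j/2\rfloor\ge jt/K .
\]

Next, cut $\{0,\ldots,K-1\}$ into $\pi(t)$ consecutive intervals of equal length. The map $\rev$ sends each of them onto a residue class modulo $\pi(t)$, and such a class has $t/\pi(t)$ elements below $t$. Hence $D_t(j_0)=0$ for each of the $\pi(t)+1$ multiples $j_0$ of $K/\pi(t)$ in $\{0,\ldots,K\}$.

For such a $j_0$, the intermediate value theorem gives $\xi\in[0,\frac1{2K}]$ with $\xi=2j_0\eta(\xi)$. Then (\ref{eqn:parabola}) equals $D_t(j)+\eta(\xi)(j-j_0)^2$ plus a constant, and $j_0$ is its only minimizer.
\end{proof}

\begin{Prop}\label{prop:weighted}
For all $q\ge n\ge2$, some instance of TFL on a chain of $n$ nodes, with at most $q$ loss breakpoints, has $\Omega(q\log n)$ $\mu$-breakpoints.
\end{Prop}
\begin{proof}
Let $K$ be the largest power of two not exceeding $n$, let $\eta=1/(4K^2)$, and let all $v_i=1$. Number the first $K$ nodes $0,\ldots,K-1$ and give node $j$ the initial slope $\eta(2j+1)$. Give the other nodes linear losses of slope $q+1$, so that they play no role.

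The breakpoints come in $\lfloor q/K\rfloor$ rounds. Each round raises the slopes of the $K$ nodes by one, in increasing order of $\rev(j)$. Consider the level reached after $r$ rounds and $t$ further steps, and put $\mu=r+t/K+\xi$. The prefix of length $j$ then has cost (\ref{eqn:parabola}). By Lemma~\ref{lem:bitrev}, at least $\pi(t)$ distinct thresholds lie in $r+t/K+[0,\frac1{2K}]$. These windows are disjoint for different pairs $(r,t)$, and (\ref{eqn:pi}) completes the proof.
\end{proof}

\subsection{Unweighted observations}
The construction above needs the small positive curvature $\eta$, whereas in ISO all slopes are $0$ or $1$. We will obtain $\eta$ as $g-\mu e$, where $g/e$ is a good rational approximation of $\mu$. One approximation serves only a short range of $\mu$. We therefore make the optimal prefixes end at different places in different ranges, and build a separate approximation into each place.

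A \emph{group} is a run of consecutive nodes whose observations increase from left to right. At every level, the slopes in a group are ones followed by zeros. For $0<\mu<1$, the cost of a prefix first rises and then falls as its end moves through a group. So if the chain is divided into groups, every optimal prefix ends at a group boundary.

\begin{Lem}\label{lem:unweighted}
For every power of two $K\ge2$, there is an instance of ISO with $n_0=\Theta(K^9)$ distinct observations that has at least $n_0\log_2K/384$ distinct thresholds in $[\frac13,\frac23]$.
\end{Lem}
\begin{proof}
Put $Q=8K^2$, $J=16Q^2$ and $N=64K^2Q$.

\emph{The approximations.} For $0\le s<J$ let
\[
W_s=\Bigl[\frac13+\frac{J-1-s}{3J},\ \frac13+\frac{J-s}{3J}\Bigr].
\]
Call $s$ \emph{good} if $J/2\le s<3J/4$ and $W_s$ contains no fraction with denominator at most $Q$. There are at most $Q^2$ such fractions in $(0,1)$, and each lies in at most two of the intervals. So at least $J/8$ indices are good.

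For a good $s$, apply Dirichlet's approximation theorem at one point $\mu_s\in W_s$. It gives integers $e_s,g_s$ with $1\le e_s\le Q$ and $|g_s-\mu_se_s|\le1/Q$. On $W_s$ the function $g_s-\mu e_s$ has no zero, and its absolute value is at most $1/Q+Q/(3J)\le2/Q$. After changing the signs of both integers if necessary,
\begin{equation}\label{eqn:dirichlet}
0<g_s-\mu e_s\le\frac1{4K^2}\quad(\mu\in W_s),\qquad|e_s|,|g_s|\le Q .
\end{equation}
For every other $s$, including $s=0$, put $e_s=g_s=0$.

\emph{The data.} The chain has periods $j=0,\ldots,K$, each made of groups $s=0,\ldots,J-1$. Denote the left boundary of group $s$ in period $j$ by $(j,s)$, and the right end of the chain by $(K+1,0)$. Observations are \emph{low}, \emph{middle} or \emph{high}, and the three classes lie in this order on the real line. Every group has $N$ middle observations. Choose the numbers of low and high observations so that to the left of $(j,s)$ there are
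\[
3N(jJ+s)+j^2e_s\ \text{ nodes, of which }\ N(jJ+s)+j^2g_s\ \text{ are low}.
\]
Each group then has at least $N-4K^2Q>0$ low observations and at least that many high ones, so the choice is possible. The length of the chain is $n_0=3NJ(K+1)=\Theta(K^9)$.

In increasing order, the middle observations come in rounds $r=0,\ldots,NJ-1$. Round $r$ has one observation in group $J-1-\lfloor r/N\rfloor$ of each period. Within a round, the periods $j<K$ come in increasing order of $\rev(j)$, and period $K$ comes last.

\emph{The cost of a prefix.} Fix a good $s$, a round $r=(J-1-s)N+\varphi$ with $3N/4\le\varphi<N$, and $0<t<K$. Consider the level reached after all low observations, $r$ complete rounds and $t$ further steps. For $0\le\xi\le\frac1{2K}$ let
\begin{equation}\label{eqn:window}
\beta=\frac{r+t/K+\xi}{NJ},\qquad\mu=\frac{1+\beta}3 .
\end{equation}
Then $\mu\in W_s$ and $\frac14\le\beta\le\frac12$.

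Let $M(j,s')$ count the middle observations of period $j$ that lie to the left of $(j,s')$ and have slope one. It is zero for $s'\le s$, and at least $\varphi+(s'-s-1)N$ for $s'>s$. For the right end set $M(K+1,0)=0$ and $A_t(K+1)=t$, and extend $D_t$ accordingly. The number of slopes equal to one to the left of $(j,s')$ is
\[
N(jJ+s')+j^2g_{s'}+jr+A_t(j)+M(j,s').
\]
Subtracting $\mu$ times the number of nodes, we find that the prefix ending at $(j,s')$ costs
\begin{equation}\label{eqn:prefixcost}
\bigl[M(j,s')-\beta Ns'\bigr]+\bigl[D_t(j)+(g_{s'}-\mu e_{s'})j^2-\xi j\bigr].
\end{equation}

For $s'=s$ the first bracket equals $-\beta Ns$, whatever $j$ is. For $s'<s$ it is larger by at least $\beta N\ge N/4$. For $s'>s$ it is larger by at least $\varphi-N+(s'-s)N/2\ge N/4$. The second bracket has absolute value at most $K+2+2K^2Q\le N/16$. Hence every optimal prefix has $s'=s$.

\emph{The count.} For $s'=s$, the second bracket is (\ref{eqn:parabola}) with $\eta=g_s-\mu e_s$. By (\ref{eqn:dirichlet}) and Lemma~\ref{lem:bitrev}, at least $\pi(t)$ distinct thresholds lie in the window of $\mu$ given by (\ref{eqn:window}). The windows of different pairs $(r,t)$ are disjoint. By (\ref{eqn:pi}), the number of distinct thresholds is at least
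\[
\frac J8\cdot\frac N4\cdot\frac{K\log_2K}2\ge\frac{n_0\log_2K}{384}.
\]
\end{proof}

\subsection{From ISO to QFL}\label{sect:pad}
Call a given instance of ISO with $n_0$ nodes the \emph{core}. Attach on its left a pad of $4n_0$ nodes whose observations exceed all those of the core. Attach on its right a pad of at least $11n_0$ nodes whose observations are below all those of the core. Each level of the core becomes a level of the padded chain, with slopes $0$ on the left pad and $1$ on the right pad. Fix such a level, and let $\Gamma(\mu)\le0$ be the least cost of a prefix of the core.

\begin{Lem}\label{lem:pad}
Let $\frac13\le\mu\le\frac23$ and $\lambda>n_0$. For QFL on the padded chain, every minimizer of the cost is either empty or the union of the left pad with an optimal prefix of the core. Each set of the second kind costs $\lambda-4\mu n_0+\Gamma(\mu)$.
\end{Lem}
\begin{proof}
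A set that cuts two or more edges costs at least $2\lambda-5\mu n_0$. This exceeds $\lambda-4\mu n_0$, the cost of the left pad. So a minimizer is a prefix or a suffix. A set that contains the right pad costs at least $11n_0/3-10n_0/3>0$, and a nonempty subset of the right pad has positive cost too. This excludes all nonempty suffixes, including $V$. Finally, a nonempty proper prefix becomes strictly cheaper if it is extended to the end of the left pad or withdrawn from the right pad.
\end{proof}

\begin{Thm}\label{thm:lower}
For $n$ unweighted observations, the largest possible number of $\tau$-breakpoints of ISO is $\Theta(n\log n)$. The same is true for QFL, where the maximum is over the observations and one fixed $\lambda$.
\end{Thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For large $n$, take the largest core from Lemma~\ref{lem:unweighted} with $16n_0\le n$, and pad it to length $n$. Then $n_0=\Theta(n)$ and $\log K=\Theta(\log n)$. For ISO, the pads do not change which prefixes of the core are optimal. For QFL take $\lambda=5n_0/4$. The cost in Lemma~\ref{lem:pad} is then negative throughout $[\frac13,\frac23]$, so the minimizers again correspond exactly to the optimal prefixes of the core. In both cases all thresholds counted in Lemma~\ref{lem:unweighted} remain thresholds.
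\end{proof}

\section{Bounding the number of pieces when $\lambda$ also varies}\label{sect:surface}
In this section we consider QFL. By Lemma~\ref{lem:threshold}(d), the threshold vector $z^k(\lambda)$ is the least squares fused lasso fit of the binary vector $w^k$. We use the following description of such fits on a chain \cite{FHHT07,HH10}. The fit is continuous in $\lambda$, and as $\lambda$ grows its blocks merge but never split. Throughout its lifetime, a block $B$ has the value
\begin{equation}\label{eqn:blockvalue}
\frac{w(B)+s_B\lambda}{|B|}.
\end{equation}
Here $w(B)$ is the sum of the data in $B$, and $s_B\in\{0,\pm1,\pm2\}$ is the number of neighboring blocks above $B$ minus the number below it.

\begin{Def}
A \emph{piece of the surface} is a pair $(B,c)$, where $c$ is an affine function, such that for some $k$ and all $\lambda$ in some open interval, $B$ is a block of $z^k(\lambda)$ with value $c(\lambda)$.
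\end{Def}
By Corollary~\ref{cor:path}, the solution of QFL changes only across the lines $\tau=c(\lambda)$ of these pieces. Each level has $O(n)$ blocks over all $\lambda$, so the fusing property alone bounds the number of pieces by $O(n^2)$.

\begin{Thm}\label{thm:surface}
The surface of QFL has $O(n^{5/3})$ pieces. For some sequences of $n$ distinct observations, its pieces lie on $\Omega(n^{5/3})$ distinct lines.
\end{Thm}

The description (\ref{eqn:blockvalue}) also applies to a local problem $(u,\sigma)$, if a node of $\sigma$ counts as a neighbor that is always below and a node of $\partial_u\setminus\sigma$ as one that is always above. To see this for $\lambda\le\Lambda$, append these nodes to $C_u$ with data $-M$ and $M$ respectively, where $M>1+4\Lambda$. Fitted values differ from the data by at most $2\lambda$, so the appended nodes never fuse. Their effect on $C_u$ is then exactly the shift in (\ref{eqn:localslopes}).

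\begin{Lem}\label{lem:depth}
In a local problem of QFL on $L$ nodes, at a fixed level, the block that contains a given node changes $O(L^{2/3})$ times as $\lambda$ runs over $(0,\infty)$.
\end{Lem}
\begin{proof}
As long as there are at least two blocks, all values lie in $[0,1]$. Indeed, this holds at $\lambda=0$. A block of maximum value has a neighbor below it, so by (\ref{eqn:blockvalue}) it does not rise. Likewise a block of minimum value does not fall.

Let $B$ be the block of the given node, and call each of its merges an \emph{event}. For a power of two $m\le L$, \emph{phase} $m$ is the interval of $\lambda$ in which $m\le|B|<2m$. Only $O(\log L)$ events change the phase or occur with $|B|<4$. It therefore suffices to show that $O(m^{2/3})$ events occur inside phase $m$ when $m\ge4$.

During the phase, the value of $B$ changes at speed at most $2/m$. Suppose that $B$ is moving and is not the only block. Its value and $w(B)/|B|$ both lie in $[0,1]$, so (\ref{eqn:blockvalue}) gives $\lambda\le|B|<2m$. Hence, up to the last event of the phase, the value of $B$ travels a total distance of at most $4$.

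Put $\ell=m^{1/3}$. At each event $B$ absorbs one or more other blocks. We distinguish three types of event.
\begin{enumerate}
\item \emph{Some absorbed block has more than $\ell$ nodes.} There are at most $m/\ell=\ell^2$ such events.

\item \emph{All absorbed blocks have at most $\ell$ nodes, and one of them is moving.} The data are binary, so the value (\ref{eqn:blockvalue}) of that block is one of $O(\ell^2)$ affine functions. Each of these has slope at least $1/\ell>2/m$ in absolute value. The value of $B$ can thus meet each of them only once in the phase. So there are $O(\ell^2)$ such events.

\item \emph{All absorbed blocks have at most $\ell$ nodes and are stationary.} Then $B$ was moving, and at the event its value is a fraction with denominator at most $\ell$. Adjacent stationary blocks have different values, so $B$ absorbs at most one block on each side. A stationary block has one neighbor above it and one below. Absorbing it therefore leaves $s_B$ unchanged, and $B$ keeps moving.

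If the next event is also of this type, it occurs at a different fraction with denominator at most $\ell$. The value of $B$ has then traveled at least $1/\ell^2$. So at most $4\ell^2$ events of this type are followed in the phase by another of this type. Each remaining one is followed by an event of type 1 or 2, or is the last event of the phase.
\end{enumerate}
Altogether the phase has $O(\ell^2)=O(m^{2/3})$ events.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:surface} }
Let $(B,c)$ be a piece of the surface at level $k$, and let $u$ be the node of $B$ closest to the root of the balanced elimination tree. Apply Lemma~\ref{lem:local} at each $\lambda$ in the open interval of the piece. Infinitely many of these $\lambda$ yield the same $\sigma$. So $B$ is one of the successive blocks of $u$ in the local problem $(u,\sigma)$, and $c$ is its affine function (\ref{eqn:blockvalue}).

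The node $u$ has $|C_u|+1$ epochs and at most four sets $\sigma$. By Lemma~\ref{lem:depth}, it accounts for $O(|C_u|^{5/3})$ pieces. At depth $t$ there are at most $2^t$ nodes, each with $|C_u|\le n/2^t$. The total is $O\bigl(\sum_t2^t(n/2^t)^{5/3}\bigr)=O(n^{5/3})$.

For the lower bound, let $\ell$ be a large integer. Let $p_1/\ell_1<\cdots<p_F/\ell_F$ be the reduced fractions in $[\frac12,\frac23]$ with denominator at most $\ell$, so that $F=\Theta(\ell^2)$. Build a core that starts with a group of $\ell^3$ middle observations. For $j=1,\ldots,F$, append a group of $p_j$ low and $\ell_j-p_j$ high observations. Then $\ell^3\le n_0\le2\ell^3$. Choose $\ell$ maximal with $32\ell^3\le n$, and pad the core to length $n$.

For $0\le t\le\ell^3/3$, consider the level reached after all low observations and $t$ middle ones. At this level the proportion of ones increases from each group of the core to the next. So for $1\le j<F$ and $p_j/\ell_j<\mu<p_{j+1}/\ell_{j+1}$, the unique optimal prefix of the core ends after the $j$th appended group. Let $B$ be its union with the left pad.

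At $\lambda=4\mu n_0-\Gamma(\mu)$, which exceeds $n_0$, Lemma~\ref{lem:pad} shows that the minimizers are exactly $\emptyset$ and $B$. Thus $B$ is a block of value $\mu$. Solving for $\mu$ gives a piece with
\[
c(\lambda)=\frac{t+p_1+\cdots+p_j+\lambda}{4n_0+\ell^3+\ell_1+\cdots+\ell_j}.
\]
The slope of this function determines $j$, and the intercept then determines $t$. We obtain $\Omega(\ell^5)=\Omega(n^{5/3})$ distinct lines. $\Box$

\section{Algorithm for the path of solutions to TFL}\label{sect:alg}
The algorithm solves all local problems, from the leaves of the elimination tree to its root. Thresholds are nondecreasing in the level. This lets us treat all levels of a local problem in one sweep.

\subsection{Data structure}
Fix a local problem $(u,\sigma)$ and a level $k$. Write $z=z^{u,\sigma,k}$ and $\theta=z_u$. For each child $u'$ of $u$, the \emph{out-problem} is $(u',\sigma\cap\partial_{u'})$ and the \emph{in-problem} is $(u',(\sigma\cup\{u\})\cap\partial_{u'})$. Joining the threshold vectors of the children gives vectors $\zout$ and $\zin$ on $C_u\setminus\{u\}$. Define
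\[
H=\{u\}\cup\{i:\zin_i\le\theta<\zout_i\}.
\]

\begin{Lem}\label{lem:merge}
We have $\zin\le\zout$, and $\theta$ is the zero of the strictly decreasing function
\begin{equation}\label{eqn:Delta}
\Delta(\mu)=w_u^k-\mu v_u+\delta(\sigma\cup\{u\})-\delta(\sigma)-\sum_iv_i(\mu-\zin_i)_++\sum_iv_i(\mu-\zout_i)_+ .
\end{equation}
The sets $\{\zout\le\theta\}$, $H$ and $\{\zin>\theta\}$ partition $C_u$. On them, $z$ equals $\zout$, $\theta$ and $\zin$ respectively. On a chain, $H$ is an interval.
\end{Lem}
\begin{proof}
Adding $u$ to $\sigma$ can only lower the slopes (\ref{eqn:localslopes}) of the children. So $\zin\le\zout$ by Lemma~\ref{lem:threshold}(b), and consequently $\Delta$ has slope at most $-v_u$.

No edge joins the subtrees of two children. By Lemma~\ref{lem:threshold}(c), $\Delta(\mu)$ is therefore the least local cost of a set with $u$ minus the least local cost of a set without $u$. Hence its zero is $\theta$. Apart from finitely many $\mu$, the local minimizer is $\{\zout<\mu\}$ for $\mu<\theta$ and $\{u\}\cup\{\zin<\mu\}$ for $\mu>\theta$. This gives the stated values of $z$.

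On a chain, consider the left child. Within its interval, $\{\zout\le\theta\}$ and $\{\zin\le\theta\}$ are the largest minimizers of two problems that differ only at the right end. If the two sets agree at a node $j$, then to the left of $j$ both are the largest minimizer of one and the same problem, so they agree there too. Thus they differ on an interval next to $u$. The right child is symmetric.
\end{proof}

The number $\theta$ and the set $H$ depend only on the record $r=(u,\sigma,I)$ with $k\in I$. We denote them by $c_r$ and $H_r$.

\begin{Def}
A record $r=(u',\sigma',I')$ with $u'\in C_u$ is \emph{active} in $(u,\sigma)$ at level $k$ if $k\in I'$ and
\[
\sigma'=\partial_{u'}\cap\bigl(\sigma\cup\{z^{u,\sigma,k}<c_r\}\bigr).
\]
\end{Def}

\begin{Lem}\label{lem:active}
Fix a local problem $(u,\sigma)$.
\begin{enumerate}
\item[(a)] The levels at which a given record is active form an interval.
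\item[(b)] A record $(u,\sigma',I)$ is active at level $k$ exactly when $\sigma'=\sigma$ and $k\in I$. A record $r$ from the subtree of a child is active exactly when either $c_r\le\theta$ and $r$ is active in the out-problem, or $c_r>\theta$ and $r$ is active in the in-problem.
\item[(c)] At each level $k$, the sets $H_r$ of the active records partition $C_u$, and $z^{u,\sigma,k}=c_r$ on $H_r$.
\end{enumerate}
\end{Lem}
\begin{proof}
The set $\{z^{u,\sigma,k}<c_r\}$ shrinks as $k$ grows, which gives (a). The first claim of (b) is immediate from the definition. For the second, Lemma~\ref{lem:merge} shows that $\{z<c\}$ equals $\{\zout<c\}$ when $c\le\theta$, and equals $\{u\}\cup\{\zin<c\}$ when $c>\theta$.

For (c) use induction on $|C_u|$. By (b), the active records of the children's subtrees with $c_r\le\theta$ partition $\{\zout\le\theta\}$, and those with $c_r>\theta$ partition $\{\zin>\theta\}$. The one active record of $u$ supplies $H$. The values are correct by Lemma~\ref{lem:merge}.
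\end{proof}

For each local problem we build a list $\mathcal L(u,\sigma)$, sorted by value. It has one entry for each record $r$ that is active at some level. The entry holds a pointer to $r$ and the interval of levels at which $r$ is active. The record holds $c_r$, $v(H_r)$ and $|H_r|$, and on a chain also the endpoints of $H_r$. Part (a) of the lemma keeps the lists short: a record that arrives from both the in-problem and the out-problem still needs only one entry.

\subsection{Complete algorithm}
The input for $(u,\sigma)$ consists of at most four lists, those of the in-problems and out-problems of the children. If the two problems of a child coincide, we use two copies of its list. The entries are merged into one queue in order of value.

For each input list we keep \emph{running sums} of $v(H_r)$, $v(H_r)c_r$ and $|H_r|$. They range over the entries that have left the queue and whose interval contains the current level. By Lemma~\ref{lem:active}(c), these sums give in constant time the affine expression for $\Delta$ between the last value removed and the head of the queue.

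\vspace{1em}
\noindent$\mathcal L(u,\sigma):={\sf solve\_local}(u,\sigma)$\\
\textbf{begin}\\
1\ \taba Merge the input lists into a queue sorted by value;\\
2\ \taba \textbf{for} each epoch $I$ of $u$, in increasing order, with first level $k$:\\
3\ \tabb Update the running sums for entries whose interval starts at $k$ or ends at $k-1$;\\
4\ \tabb \textbf{while} the queue is nonempty and its head has a value $c$ with $\Delta(c)\ge0$:\\
5\ \tabc Remove the head, stamp it with $k$, and update the running sums;\\
6\ \tabb Solve $\Delta(\theta)=0$ and fill in the record $(u,\sigma,I)$;\\
7\ \taba Stamp the entries still in the queue with $q+1$;\\
8\ \taba Restrict each out-entry to the levels at or above its stamp;\\
9\ \taba Restrict each in-entry to the levels below its stamp;\\
10\taba Drop empty entries, and unite the entries that point to the same record;\\
11\taba \textbf{return} these entries and those of the new records, merged by value;\\
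\textbf{end}
\vspace{1em}

The complete algorithm sorts the breakpoints, builds the elimination tree, and calls {\sf solve\_local} for every $u$ in postorder and every $\sigma\subseteq\partial_u$. It returns all records and the list of the root. The local problem of the root is the original problem, so by Lemma~\ref{lem:active}(c) this list describes all the vectors $z^k$.

\begin{Thm}\label{thm:alg}
On a chain, a tree, or a graph of bounded treewidth, the algorithm takes $O(q\log^2n)$ time and $O(q\log n)$ space. It yields all $\mu$-breakpoints in increasing order, and any $x_i^*(\mu)$ can afterwards be found in $O(\log n\log^2q)$ time. On a chain it yields an explicit tiling of the table $(z_i^k)$ by $O(q\log n)$ rectangles on which the table is constant.
\end{Thm}
\begin{proof}
\emph{Correctness.} The threshold $\theta$ does not decrease from one epoch to the next, and $\Delta(c)\ge0$ means $c\le\theta$. So on reaching line 6, exactly the entries of value at most $\theta$ have left the queue, and the current affine expression for $\Delta$ is valid at $\theta$.

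At that moment the running sums also give the weight and size of $\{\zin\le\theta\}$ and $\{\zout\le\theta\}$ within each child. Their differences determine $v(H)$ and $|H|$. On a chain they also determine the endpoints of $H$, by Lemma~\ref{lem:merge}.

The stamp of an entry is the first level at which $\theta\ge c_r$, or $q+1$ if there is none. Lines 8 and 9 therefore implement Lemma~\ref{lem:active}(b). The unions in line 10 are intervals by Lemma~\ref{lem:active}(a).

\emph{Complexity.} Let $R_u$ be the number of records of the nodes in $C_u$. Each input list has at most $R_u$ entries. The epochs of $u$ are found by merging the breakpoint lists of $u$ and its children. Every interval in an input list is a union of epochs of $u$. So the updates of line 3 can be distributed in advance into buckets, using one reusable array indexed by level. Line 10 takes constant time per entry if we keep a temporary pointer in each record. The new records are created in order of value. The constant $\delta(\sigma\cup\{u\})-\delta(\sigma)$ takes $O(b)$ time once $\sum_jd_{uj}$ is known.

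Hence one call takes $O(R_u+b)$ time. As $\sum_uR_u\le hR$, all calls together take $O(4^bh(qh+n))$ time by (\ref{eqn:records}). For bounded $b$ and $h=O(\log n)$ this is $O(q\log^2n)$. Sorting the breakpoints takes $O(q\log n)$. We discard the lists of a node once its parent is finished, so the space is $O(2^bR)$.

\emph{Output.} Ignore the records of dummy nodes. Such a node has $\zin=\zout$ at all times, so it forms its own set $H_r$. By Corollary~\ref{cor:path}, the $\mu$-breakpoints are the values of those root entries whose interval contains a level with $a_k<a_{k+1}$. On a chain, the products of $H_r$ with the intervals of the root entries form the tiling.

To test whether $z_i^k\le\mu$, walk from the root to $i$. At a node $u$ with current set $\sigma$, find by binary search the record $r=(u,\sigma,I)$ with $k\in I$. By Lemma~\ref{lem:merge}, $u$ belongs to $\{z^k\le\mu\}$ exactly when $c_r\le\mu$. In that case continue with the in-problem of the next node, and otherwise with its out-problem. The test takes $O(\log n\log q)$ time. A binary search over $k$ then gives $x_i^*(\mu)$.
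\end{proof}

\subsection{Queries in both parameters}
Theorem~\ref{thm:surface} rules out listing the two-parameter surface in near-linear time. An implicit representation is still possible, and it is built from isotonic paths, which do not involve $\lambda$.

\begin{Thm}\label{thm:query}
Consider TFL on a chain with $d_{i,i+1}=d_{i+1,i}=\lambda$. After $O(q\log^3q)$ preprocessing, the value $x_i^*(\mu,\lambda)$ can be found in $O(\log^3q)$ time for any $i$, any real $\mu$ and any real $\lambda\ge0$.
\end{Thm}
\begin{proof}
By binary search over $k$, it suffices to test $z_i^k(\lambda)\le\mu$ in $O(\log^2q)$ time. Put $g_j=w_j^k-\mu v_j$, and let $\clip_{[\alpha,\alpha']}$ denote projection onto $[\alpha,\alpha']$. The usual forward recursion for a chain (cf.\ \cite{Joh13,KPR16}) is
\[
m_0=0,\qquad m_j=\clip_{[-\lambda,\lambda]}(m_{j-1}+g_j).
\]
Here $m_j$ is the change in the least cost of nodes $1,\ldots,j$ and their edges when node $j+1$ joins the set. Let $m'_j$ be the corresponding backward quantity. Node $i$ lies in the largest minimizer exactly when $m_{i-1}+g_i+m'_{i+1}\le0$. By symmetry, we need only compute $m_{i-1}$.

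For an interval $C$, let $\psi_C$ be the composition of its steps, as a map on $[-\lambda,\lambda]$. Let $g(C)=\sum_{j\in C}g_j$. Let $s^+$ and $s^-$ be the largest and smallest sums of $g$ over the suffixes of $C$, including the empty suffix. If $s^+-s^-\le2\lambda$, then
\begin{equation}\label{eqn:clip}
\psi_C(m)=\clip_{[s^+-\lambda,\ s^-+\lambda]}(m+g(C)).
\end{equation}
Otherwise $\psi_C$ is constant, and we call $C$ \emph{saturated}. Both statements follow by induction on $|C|$ (cf.\ \cite{KLRS07}). Appending a node shifts the interval in (\ref{eqn:clip}) by $g_j$ and intersects it with $[-\lambda,\lambda]$. Once the intersection is empty, the map is constant and remains so.

We next make these quantities available for each $C_u$ in the balanced tree. Store $w^k(C_u)$ for each epoch, which gives $g(C_u)$. The number $s^-$ is the minimum cost of the order-constrained problem on $C_u$ whose feasible sets are the suffixes. The number $g(C_u)-s^+$ is the minimum cost of the one whose feasible sets are the prefixes. Run the algorithm of Theorem~\ref{thm:alg} on both problems for every $u$. This takes $O(q\log^3n)$ time and produces $O(q\log^2n)$ entries.

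By Lemmas~\ref{lem:threshold}(c) and~\ref{lem:active}(c), each minimum equals $-\sum_rv(H_r)(\mu-c_r)_+$, summed over the entries active at level $k$. Keep the active entries in a balanced search tree ordered by value, with subtree sums of $v(H_r)$ and $v(H_r)c_r$. Make the tree persistent in $k$ by path copying \cite{ST86}. This costs $O(\log q)$ per entry and $O(\log q)$ per evaluation.

Now $\psi_{C_u}$ can be evaluated with one recursive call. If the interval of the right child is saturated, recurse into it with argument $0$. Otherwise recurse into the left child, apply the step of $u$, and apply (\ref{eqn:clip}) for the right child. This takes $O(\log n\log q)$ time.

Finally, $\{1,\ldots,i-1\}$ is a concatenation of $O(\log n)$ intervals $C_u$ and single nodes. If one of these intervals is saturated, evaluate the last such interval recursively and start from there. Otherwise start from $m_0=0$. Each remaining part takes $O(\log q)$ time by (\ref{eqn:clip}) or by a single step of the recursion.
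\end{proof}

\subsection{Discussions}
On a chain, the root list is a schedule for the whole path. Start with every variable at $a_0$ and read the entries in order. When $\mu$ reaches $c_r$, raise the variables in the interval $H_r$ to at least $a_{k+1}$, where $k$ is the last level of the entry.

The tiling also serves directly as a fitted model for isotonic distributional regression. Any value of any fitted distribution function is found by planar point location in $O(\log n)$ time \cite{ST86}. Weighted row sums of the table, such as the means of all $n$ fitted distributions, need one update of a difference array per rectangle. They therefore take $O(n\log n)$ time in total.

Together with (\ref{eqn:soft}), Theorem~\ref{thm:query} covers all pairs of sparsity and fusion coefficients after near-linear preprocessing. This extends Hoefling's two-coefficient result \cite{HH10}, up to logarithmic factors, from the quadratic loss to all convex piecewise linear losses.

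\section{Conclusions}\label{sect:conclusion}
For the fused lasso and for isotonic regression, all quantile levels together cost only a polylogarithmic factor more than a single one. The worst-case size of the quantile path is $\Theta(n\log n)$. When the fusion coefficient varies too, the worst-case size of the solution surface is $\Theta(n^{5/3})$. Both upper bounds rest on the fact that a block depends on the rest of the graph only through a few bits at the boundary of a set containing it.

Two questions remain. Our running time exceeds the worst-case size of the path by a factor of $\log n$, and we do not know whether this factor can be removed. Also, our constants are exponential in the treewidth, so the method gives no useful bound for two-dimensional grids or for the partial orders that arise from several covariates.

\end{document}
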